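# Approximate Projected Consensus at the Critical Error Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the approximate projected consensus algorithm can move away from the intersection of compact convex sets when the angle error is equal or close to the critical value $\pi/4$. A single node is known to stay bounded at this angle. We show that a network need not. For every uniformly jointly strongly connected weight sequence, the worst-case distance at time $k$ has order $\sqrt k+V(k)$ in dimension at least three and order $1+V(k)$ in the plane. Here $V(k)$ is the total variation of the absolute probability sequence of the weights. Thus fixed or doubly stochastic weights keep all states bounded in the plane, whereas no weights do so in higher dimension. We also find the sharp orders of the ultimate bound as the angle increases to $\pi/4$, and we relate divergence on a fixed network to the corners of the Minkowski sum of the sets.

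## 1 Introduction

Local averaging is a basic way for a group of agents to coordinate without a center [8]. Combined with a private update at each node, it solves optimization problems whose data are spread over a network [5]. One such problem is to find a common point of several convex sets, each held by one node. The projected consensus algorithm of Nedić, Ozdaglar and Parrilo [4] does this by alternating projection and averaging. Nedić and Liu [6] analyzed it for row-stochastic weights by means of absolute probability sequences. Time-varying row-stochastic weights remain a difficult case in distributed optimization [15].

Lou, Shi, Johansson and Hong [1, 2] allowed the direction of each projection to be wrong by an angle $\theta$, and identified $\pi/4$ as the critical angle for bounded sets. Below it, every network is ultimately within distance $2d^*/(1-\tan\theta)$ of the intersection, where $d^*$ is the diameter of the union of the sets. Above it, even one node can diverge. At $\theta=\pi/4$, they showed that one node never increases its distance to its set [1, Propositions 5.1–5.3]. A continuous-time variant was later shown to be bounded for every angle [3]. Other studies of inexact projections establish local convergence under regularity assumptions [9–11]. Boundedness has also been studied for products of exact or relaxed projections onto affine subspaces [12–14].

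However, to our knowledge, the critical angle itself has not been examined for more than one node. At this angle, no local step increases the distance of a node to its own set, and no averaging step enlarges the convex hull of the states. Can the two steps together drive a network to infinity, and if so, how fast?

We answer this question for every weight sequence. There are two sources of growth. The first is the variation of the nodes' long-run influence on the average. The second is disagreement orthogonal to the plane in which the errors act, and it is absent in dimension two. The resulting worst-case orders are listed below, with $\tau=\tan\theta$.

| Weights and dimension $m$ | Distance at time $k$, $\theta=\pi/4$ | Ultimate bound, $\theta\uparrow\pi/4$ |
|---|---|---|
| Common stationary vector, $m=2$ | $1$ | $1$ |
| Common stationary vector, $m\ge3$ | $\sqrt k$ | $(1-\tau)^{-1/2}$ |
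| General, $m\ge2$ | $k$ | $(1-\tau)^{-1}$ |

The first two rows include all fixed networks and all doubly stochastic networks. The bound of [1] therefore has the right order for general weights, and can be improved for both of these classes.

The remaining sections are arranged as follows. Section 2 fixes notation, and Section 3 describes the model. Section 4 states and proves the growth bounds. Section 5 treats the influence of the shape of the sets. Section 6 gives two explicit trajectories, and Section 7 concludes.

## 2 Preliminaries

We use standard facts from convex analysis [16]. Let $K\subset\mathbb R^m$ be compact and convex. We write $P_K(x)$ for the projection of $x$ onto $K$, $|x|_K$ for the distance from $x$ to $K$, and $\sigma_K(u)=\max_{q\in K}\langle u,q\rangle$ for the support function. The normal cone at $p\in K$ is
$$N_K(p)=\{u:\langle u,q-p\rangle\le0\ \text{ for all }q\in K\}.$$
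We have $P_K(x)=p$ if and only if $x-p\in N_K(p)$. For $p_j\in K_j$,
$$N_{K_1+\dots+K_n}(p_1+\dots+p_n)=\bigcap_jN_{K_j}(p_j).\tag{1}$$

Planes are identified with $\mathbb C$, with imaginary unit $\mathbf i$. A bar always denotes a weighted mean, never complex conjugation.

## 3 Problem Formulation

There are $n\ge2$ nodes, and node $i$ holds a set $X_i\subset\mathbb R^m$, where $m\ge2$.

**A1** *(Compact Sets)* The sets $X_i$ are compact and convex, and $X_0=\bigcap_iX_i\ne\emptyset$.

The diameter of $\bigcup_iX_i$ is denoted by $d^*$.

### 3.1 Communication Graphs

The weights at time $k$ form a matrix $A(k)=[a_{ij}(k)]$. Its graph has an arc $(i,j)$ when $a_{ij}(k)>0$.

**A2** *(Weights)* Each $A(k)$ is row-stochastic with positive diagonal, and its positive entries are at least $\eta\in(0,1)$.

**A3** *(Connectivity)* The union of the graphs over any $T$ consecutive times is strongly connected.

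Put $\hat T=(n-1)T$, $\mu=\eta^{\hat T}$ and $\Phi(l,k)=A(l)\cdots A(k)$. We use the following known estimate; see [5, Lemma 2] and [1, Lemma 4.6].

**Lemma 3.1.** *Under A2 and A3, every entry of $\Phi(l,k)$ is at least $\mu$ when $l\ge k+\hat T-1$.*

Hence $\hat T$ consecutive averaging steps multiply the diameter of $n$ points by at most $1-\mu$. As $l\to\infty$, all rows of $\Phi(l,k)$ therefore converge to one probability vector $\pi(k)^\top$, and
$$\pi(k)^\top=\pi(k+1)^\top A(k),\qquad \pi_i(k)\ge\mu.\tag{2}$$
This is the *absolute probability sequence* of the weights [17, 7]. Define
$$\Delta_k=\sum_i|\pi_i(k+1)-\pi_i(k)|\le2.$$
All $\Delta_k$ vanish exactly when the matrices $A(k)$ have a common stationary vector.

### 3.2 Approximate Projection

Let $0<\theta<\pi/2$ and $\tau=\tan\theta$. With $p=P_K(x)$, the supporting approximate projection of [1] can be written as
$$\mathscr P^{sa}_K(x,\theta)=\{p+z:\ \langle z,x-p\rangle=0,\ |z|\le\tau|x-p|\}.$$
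An approximate projection of $x$ is a point on a segment from $x$ to this set.

### 3.3 Distributed Iterative Algorithm

The algorithm of [1] is
$$x_i(k+1)=\sum_ja_{ij}(k)y_j(k),\qquad y_j(k)\in(1-\alpha_{j,k})x_j(k)+\alpha_{j,k}\mathscr P^{sa}_{X_j}(x_j(k),\theta),\tag{3}$$
with $\alpha_{j,k}\in[0,1]$. A *trajectory* is any sequence satisfying (3), and we study $h(k)=\max_i|x_i(k)|_{X_0}$.

**A4** *(Angle)* Either $\theta=\pi/4$, or $\theta<\pi/4$ and $\alpha_{j,k}\equiv1$.

Under A4, and also for every $\theta$ when $\alpha_{j,k}\equiv1$,
$$|y_j|_{X_j}\le|y_j-P_{X_j}(x_j)|\le\tau|x_j|_{X_j}.\tag{4}$$

## 4 Main Results and Growth Analysis

Denote
$$S_\tau(k)=\Big(\sum_{l=0}^{k-1}\tau^{2l}\Big)^{1/2},\qquad V_\tau(k)=\sum_{l=0}^{k-1}\tau^{k-1-l}\Delta_l.$$
At the critical angle, $S_1(k)=\sqrt k$, and $V_1(k)=V(k)$ is the total variation of $\pi$ up to time $k$. In this section, $c,C>0$ depend only on $n,\eta,T$.

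**Theorem 4.1.** *Suppose A2 and A3 hold.*

*(i) Under A1 and A4, every trajectory satisfies*
$$h(k)\le C\big(\tau^kh(0)+d^*S_\tau(k)+d^*V_\tau(k)\big),\qquad k\ge1.$$

*(ii) Let $m\ge3$ and $0<\theta\le\pi/4$. There are $n$ trajectories with $\alpha_{j,k}\equiv1$ and $h(0)\le C$, each for a family satisfying A1 with $d^*=1$, such that at every time $k$ one of them has*
$$h(k)\ge c\big(S_\tau(k)+V_\tau(k)\big)-C.$$

In the plane, the term $S_\tau$ disappears.

**Theorem 4.2.** *Suppose A2 and A3 hold and $m=2$.*

*(i) Under A1 and A4, there is a constant $C'$, depending only on the sets and on $n,\eta,T$, such that every trajectory satisfies*
$$h(k)\le C'\big(1+h(0)+V_1(k)\big)\quad\text{if }\theta=\pi/4,$$
$$\limsup_{k\to\infty}h(k)\le C'\Big(1+\limsup_{k\to\infty}V_\tau(k)\Big)\quad\text{if }\theta<\pi/4.$$

*(ii) Let $\theta=\pi/4$. There are $n$ trajectories with $\alpha_{j,k}\in\{0,1\}$ and $h(0)\le C$, each for a family satisfying A1 with $d^*=\sqrt5$, such that at every time $k$ one of them has $h(k)\ge cV_1(k)$.*

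**Remark 4.1.** At $\theta=\pi/4$, a weight sequence keeps all trajectories bounded for all families satisfying A1 *if and only if $m=2$ and $\sum_k\Delta_k<\infty$*.

The table in Section 1 follows from the two theorems, the estimate $V_\tau(k)\le\min\{2k,\,2/(1-\tau)\}$, and the second trajectory in Section 6. All its orders are attained with $\alpha_{j,k}\equiv1$. Unlike the bound in [1], ours use A3 and have network-dependent constants.

**Remark 4.2.** Convergence of the weights to a doubly stochastic matrix does not prevent growth. Let $n=2$ and $0<\beta<1$. Give $A(k)$ two equal rows with first entry $\frac12+\frac14(-1)^k(k+1)^{\beta-1}$. This row is $\pi(k)^\top$, so $V_1(k)$ has order $k^\beta$. The worst-case growth is then $k^\beta$ in the plane and $k^{\max\{\beta,1/2\}}$ in higher dimension.

### 4.1 Lemmas

Throughout, A1–A3 hold. The first lemma is a standard consensus estimate.

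**Lemma 4.1.** *Suppose*
$$w_i(k+1)=\sum_ja_{ij}(k)U_kw_j(k)+f_i(k),$$
*where the $U_k$ are linear maps of norm at most one, $|f_i(k)|\le\Gamma$, and all $w_i(0)$ are equal. Then $|w_i(k)-w_j(k)|\le2\Gamma\hat T/\mu$.*

Proof. The maps $U_k$ commute with averaging. The contribution of the inputs at time $l$ to the states at time $k$ thus has diameter at most $2\Gamma(1-\mu)^{\lfloor(k-1-l)/\hat T\rfloor}$. Sum over $l<k$. $\square$

If $d^*=0$, then (4) gives $h(k)\le\tau^kh(0)$, and the upper bounds are immediate. Otherwise, in all proofs of upper bounds, we translate and scale so that $0\in X_0$ and $d^*=1$. The sets then lie in the unit ball, and
$$|x|_{X_j}\le|x|_{X_0}\le|x|\le|x|_{X_j}+1.\tag{5}$$

Define
$$E(k)=\sum_j\pi_j(k)|x_j(k)|_{X_j}^2,\qquad D(k)=\sum_{i,j}\pi_i(k+1)a_{ij}(k)|y_j(k)-x_i(k+1)|^2.$$
Weighting a quadratic function by $\pi(k)$ follows [6, 7]. Here each node is measured against its own set.

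**Lemma 4.2.** *Every trajectory satisfies*
$$E(k+1)\le\sum_j\pi_j(k)|y_j(k)|^2_{X_j}-\frac12D(k)+\frac2\eta+\Delta_k\max_j|y_j(k)|.$$

Proof. A superscript $+$ indicates time $k+1$. The function
$$\phi_j(x)=|x|^2-|x|_{X_j}^2=\max_{q\in X_j}\big(2\langle q,x\rangle-|q|^2\big)$$
is $2$-Lipschitz, and $0\le\phi_j(x)\le2|x|$. By (2) and the variance identity,
$$\sum_i\pi_i^+|x_i^+|^2=\sum_j\pi_j|y_j|^2-D(k).$$
Since $2t\le\eta t^2/2+2/\eta$ and $a_{ii}\ge\eta$,
$$\sum_i\pi_i^+\big(\phi_i(y_i)-\phi_i(x_i^+)\big)\le\sum_i2\pi_i^+|y_i-x_i^+|\le\frac12D(k)+\frac2\eta.$$
Consequently,
$$E(k+1)\le\sum_j\pi_j|y_j|_{X_j}^2-\frac12D(k)+\frac2\eta+\sum_j(\pi_j-\pi_j^+)\phi_j(y_j).$$
The positive parts of $\pi_j-\pi_j^+$ sum to $\Delta_k/2$, which gives the result. $\square$

The next two lemmas assume $m=2$ and A4. In this case,
$$y_j=p_j+\tau\lambda_j(x_j-p_j),\qquad p_j=P_{X_j}(x_j),\qquad\lambda_j\in\Lambda:=\operatorname{conv}\{1,\mathbf i,-\mathbf i\}.$$
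A *frame* is a set $F=\{\pm f,\pm\mathbf if\}$ with $|f|=1$. For a given frame, put
$$\|x\|_F=\max_{f\in F}\langle f,x\rangle,\qquad g_j(x)=\max_{f\in F}\big(\langle f,x\rangle-\sigma_{X_j}(f)\big).$$
The function $g_j$ is convex and is nonpositive on $X_j$. Multiplication by $\pm\mathbf i$ preserves the norm $\|\cdot\|_F$, and therefore
$$\|x\|_F-1\le g_j(x)\le\|x\|_F\le|x|,\qquad \|y_j\|_F\le\|x_j\|_F+2,\qquad|y_j|\le|x_j|+1.\tag{6}$$

The key fact is that, far out along the axes of a frame, a local step does not increase $g_j$ at all.

**Lemma 4.3.** *For each frame $F$ there is $\kappa\in(0,1)$ with the following property. If $|x|\ge1/\kappa$ and $\|x\|_F\ge(1-\kappa)|x|$, then for all $j$, $\lambda\in\Lambda$ and $\tau\in[0,1]$,*
$$g_j\big(p+\tau\lambda(x-p)\big)\le\tau g_j(x),\qquad p=P_{X_j}(x).$$

Proof. Since $g_j$ is convex and $g_j(p)\le0$, it suffices to treat $\tau=1$ and $\lambda=\pm\mathbf i$. Put $w=x-p$. By taking $\kappa$ small, we make $|w|$ as large as we wish and $w/|w|$ as close as we wish to some $f\in F$. The maximum defining $g_j(p+\lambda w)$ is then attained at $f'=\lambda f$.

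For $q\in X_j$, define the nonnegative numbers
$$a(q)=\sigma_{X_j}(f)-\langle f,q\rangle,\qquad b(q)=\sigma_{X_j}(f')-\langle f',q\rangle.$$
Since $\langle f',\lambda w\rangle=\langle f,w\rangle$, we have
$$g_j(p+\lambda w)-g_j(x)\le a(p)-b(p).$$
We show that $a(p)\le b(p)$ by considering $\gamma=\min_{q\in X_j}\big(a(q)+b(q)\big)$.

(i) Suppose $\gamma=0$, with minimizer $q$. Then $q-p=a(p)f+b(p)f'$. Since $w\in N_{X_j}(p)$,
$$a(p)\langle w,f\rangle+b(p)\langle w,f'\rangle\le0.$$
For small $\kappa$ we have $\langle w,f\rangle>|\langle w,f'\rangle|$, so $a(p)\le b(p)$.

(ii) Suppose $\gamma>0$. Choose $q\in X_j$ with $a(q)=0$. Then
$$a(p)=\langle f,q-p\rangle\le\Big\langle f-\frac w{|w|},q-p\Big\rangle\le2\Big|f-\frac w{|w|}\Big|.$$
For small $\kappa$ this is at most $\gamma/2$, and hence $b(p)\ge\gamma/2\ge a(p)$.

There are finitely many triples $(j,f,\lambda)$, so one $\kappa$ serves for all. $\square$

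For a frame $F$, set $\varepsilon_F=\eta\mu\kappa/8$ and $W(k)=\sum_j\pi_j(k)g_j(x_j(k))$. Also write $M(k)=\max_j|x_j(k)|$.

**Lemma 4.4.** *Let $R\ge1/\varepsilon_F$ and $M(k),M(k+1)\le R$. If $W(k+1)\ge(1-\varepsilon_F)R$, then*
$$W(k+1)\le\tau W(k)+\Delta_k.$$

Proof. Write $\varepsilon=\varepsilon_F$, and let $f_i\in F$ attain the maximum in $g_i(x_i^+)$. Every $g_i(x_i^+)$ is at most $R$, and every $\pi_i^+$ is at least $\mu$. Hence
$$\langle f_i,x_i^+\rangle\ge g_i(x_i^+)\ge(1-\varepsilon/\mu)R.$$
Since $|y_j|\le R+1$ and $\varepsilon R\ge1$, it follows that whenever $a_{ij}>0$,
$$\langle f_i,y_j\rangle\ge R+1-\frac{2\varepsilon R}{\eta\mu}>\frac{|y_j|}{\sqrt2}.\tag{7}$$
At most one $f\in F$ satisfies $\langle f,y_j\rangle>|y_j|/\sqrt2$. Since $a_{jj}>0$, we conclude that $f_i=f_j$ whenever $a_{ij}>0$. Thus, by (2),
$$W(k+1)=\sum_j\pi_j\langle f_j,y_j\rangle-\sum_j\pi_j^+\sigma_{X_j}(f_j)\le\sum_j\pi_jg_j(y_j)+\Delta_k.$$
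Moreover, (6) and (7) give $\|x_j\|_F\ge(1-3\kappa/8)R$. Lemma 4.3 therefore applies to every $x_j$ and gives $g_j(y_j)\le\tau g_j(x_j)$. $\square$

### 4.2 Proofs

In the lower bounds we fix a node $s$ and put
$$b_s=1,\qquad b_j=0\ \ (j\ne s),\qquad\delta_k=\pi_s(k)-\pi_s(k+1),\qquad B=4\hat T/\mu.$$
For vectors $w_j(k)$, we write $\bar w(k)=\sum_j\pi_j(k)w_j(k)$. For each $k$, some choice of $s$ satisfies
$$\sum_{l<k}\tau^{k-1-l}|\delta_l|\ge V_\tau(k)/n.\tag{8}$$
The $n$ trajectories in each theorem correspond to the $n$ choices of $s$.

#### 4.2.1 Proof of Theorem 4.1

(i) By (4) and (5), $\max_j|y_j(k)|\le1+\tau\sqrt{E(k)/\mu}$. Lemma 4.2 then gives
$$E(k+1)\le\Big(\tau\sqrt{E(k)}+\frac{\Delta_k}{2\sqrt\mu}\Big)^2+\frac4\eta.$$
Note that $S_\tau(k+1)^2=\tau^2S_\tau(k)^2+1$, and that $\sqrt{(a+b)^2+d^2}\le a+\sqrt{b^2+d^2}$ for $a,b\ge0$. Induction yields
$$\sqrt{E(k)}\le\tau^k\sqrt{E(0)}+\frac{V_\tau(k)}{2\sqrt\mu}+\frac{2S_\tau(k)}{\sqrt\eta}.$$
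The assertion follows from $\sqrt{E(0)}\le h(0)$, $h(k)\le1+\sqrt{E(k)/\mu}$ and $S_\tau(k)\ge1$.

(ii) It suffices to work in $\mathbb R^3$. Let $e$ be a unit vector and $X_j=[0,b_je]$, so that $X_0=\{0\}$.

We will choose $\tau_0\in[1/2,1)$ depending only on $n,\eta,T$. For $\tau<\tau_0$, the sum $S_\tau+V_\tau$ is at most $3/(1-\tau_0)$, and the claim holds for large $C$. We may thus assume $\tau_0\le\tau\le1$.

Write $w_j(k)=x_j(k)-b_je$ and $\bar w(k)=r_ku_k$, where $|u_k|=1$. Put $R_0=100B^2/\eta$. Start from $w_j(0)=Ru_0$, where $\langle u_0,e\rangle=1/2$ and $R\ge R_0$ is chosen below. We maintain
$$r_k\ge R_0,\qquad\tfrac15\le\langle u_k,e\rangle\le\tfrac35,\qquad|w_i(k)-w_j(k)|\le B.\tag{9}$$
These conditions imply $\langle w_s,e\rangle>0$, so $P_{X_j}(x_j)=b_je$ for all $j$. The argument has four steps.

*Step 1. Choice of the errors.* Put $\beta_k=1/2$ if $\delta_k\ge0$, and $\beta_k=1/4$ otherwise. We choose a unit vector $v_k\perp u_k$ with $\langle v_k,e\rangle=\beta_k$, and set $\nu_k=u_k\times v_k$.

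There are two such vectors, namely $t\cos\psi\pm t'\sin\psi$. Here $t$ is the normalized projection of $e$ onto $u_k^\perp$, and $t'=u_k\times t$. By (9), $\cos\psi\in[1/4,5/8]$.

Fix a node $j_0\ne s$, and let $z$ be the projection of $w_{j_0}(k)-w_s(k)$ onto $u_k^\perp$. The larger of the two values of $|\langle z,\nu_k\rangle|$ is $|\langle z,t'\rangle|\cos\psi+|\langle z,t\rangle|\sin\psi$. We can therefore choose the sign so that
$$|\langle w_{j_0}(k)-w_s(k),\nu_k\rangle|\ge|z|/4.\tag{10}$$
For either sign, $\langle e,\nu_k\rangle^2\ge1-9/25-1/4>1/4$. Now take
$$y_j=b_je+\tau|w_j|\frac{\nu_k\times w_j}{|\nu_k\times w_j|}\in\mathscr P^{sa}_{X_j}(x_j,\theta).$$

*Step 2. One iteration.* We have $|\nu_k\times w_j-r_kv_k|\le B$ and $|\langle w_j,\nu_k\rangle|\le B$. Hence $\ell_j=|w_j|-|\nu_k\times w_j|$ satisfies
$$\frac{\langle w_j,\nu_k\rangle^2}{3r_k}\le\ell_j\le\frac{B^2}{r_k}\le1.\tag{11}$$
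Let $v_{k,j}=(\nu_k\times w_j)/|\nu_k\times w_j|$, and note that $\langle v_{k,j},v_k\rangle\ge1/2$. The update becomes
$$w_i(k+1)=\tau\sum_ja_{ij}\big(\nu_k\times w_j+\ell_jv_{k,j}\big)+(a_{is}-b_i)e.\tag{12}$$
Lemma 4.1 with $\Gamma=2$ gives the last condition in (9) at time $k+1$. Averaging (12) with the weights $\pi(k+1)$ gives
$$\bar w(k+1)=\tau r_kv_k+\tau\sum_j\pi_j(k)\ell_jv_{k,j}+\delta_ke.\tag{13}$$
Thus $|u_{k+1}-v_k|\le8/R_0$, which gives the second condition in (9). Taking the inner product of (13) with $v_k$, we obtain
$$r_{k+1}\ge\tau r_k+\frac\mu4\max_j\ell_j+\frac38\delta_k+\frac18|\delta_k|.\tag{14}$$

*Step 3. Communication renews the disagreement.* Let $\chi_k=1$ if $k\ge1$ and $a_{ss}(k-1)<1$, and let $\chi_k=0$ otherwise. By A3, any $T$ consecutive positive times include one with $\chi_k=1$.

At such a time, $1-a_{ss}(k-1)\ge\eta$. The sum in (12) at time $k-1$ is orthogonal to $\nu_{k-1}$, so
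$$|\langle w_{j_0}(k)-w_s(k),\nu_{k-1}\rangle|=\big(a_{j_0s}(k-1)+1-a_{ss}(k-1)\big)|\langle e,\nu_{k-1}\rangle|\ge\eta/2.$$
Since $|\langle u_k,\nu_{k-1}\rangle|\le8/R_0$, the vector $z$ of Step 1 has length at least $\eta/2-8B/R_0\ge\eta/4$. By (10), some node has $|\langle w_j(k),\nu_k\rangle|\ge\eta/32$.

Put $\gamma=\mu\eta^2/12288$ and $\rho_k=r_k+\frac38\pi_s(k)$. Then (11) and (14) imply, at every time $k$,
$$\rho_{k+1}\ge\tau\rho_k+\frac{\gamma\chi_k}{\rho_k}+\frac18|\delta_k|.\tag{15}$$

*Step 4. Summation.* Squaring (15) gives $\rho_{k+1}^2\ge\tau^2\rho_k^2+\gamma\chi_k$. Split the times $1,\dots,k-1$ into blocks of length $T$. At most $T$ of the times $0,\dots,k-1$ are left over, and the weights $\tau^{2(k-1-l)}$ within a block differ by a factor at most $4^T$. With $\gamma_1=\gamma4^{-T}/T$, this yields
$$\rho_k^2\ge\tau^{2k}R^2+\gamma_1\big(S_\tau(k)^2-T\big).\tag{16}$$
Choose $R^2=(R_0+1)^2+\gamma_1T$, and choose $\tau_0$ with $R^2(1-\tau_0^2)\le\gamma_1$. Then $\gamma_1S_\tau(k)^2\ge R^2(1-\tau^{2k})$, so (16) gives $\rho_k\ge R_0+1$. The derivation of (16) at time $k$ uses (9) only at earlier times. This proves the first condition in (9) and completes the induction.

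Finally, $h(k)\ge\rho_k-2$, and (15) gives $\rho_k\ge\frac18\sum_{l<k}\tau^{k-1-l}|\delta_l|$. Together with (8) and (16), these prove (ii). $\square$

**Remark 4.3.** An interior point of $X_0$ does not prevent this growth. Replace $X_j$ by the convex hull of $b_je$ and the unit ball centered at $-10e$. By (9), $\langle w_j,e\rangle\ge|w_j|/10$, so the projections and the trajectory are unchanged.

#### 4.2.2 Proof of Theorem 4.2

(i) We follow the trajectory backwards from a time at which it is nearly largest. We claim that there is $C_1$, depending only on the sets and on $n,\eta,T$, with the following property. Let $k_0\le k_1$ and $k_2=k_1+\hat T$. If $M(k)\le R$ on $[k_0,k_2]$ and $M(k_2)\ge R-1$, then
$$R\le C_1\big(1+\tau^{k_1-k_0}M(k_0)+V_\tau(k_1)\big).\tag{17}$$

The open sets $\{u:\|u\|_F>1-\mu\varepsilon_F/8\}$ cover the unit circle. Fix a finite subcover. Choose a node $i$ with $|x_i(k_2)|\ge R-1$, and a frame $F$ of the subcover for its direction. Write $\varepsilon=\varepsilon_F$. Since finitely many frames are used, (17) holds for large $C_1$ unless
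$$R\ge\frac{16(\hat T+1)}{\mu\varepsilon}\qquad\text{and}\qquad V_\tau(k_1)\le\frac{\varepsilon R}2.$$
Assume these two inequalities. By (6),
$$R-1-\frac{\mu\varepsilon R}8\le\|x_i(k_2)\|_F\le\sum_j\Phi(k_2-1,k_1)_{ij}\|x_j(k_1)\|_F+2\hat T.$$
Every coefficient in the sum is at least $\mu$, and every norm is at most $R$. Thus
$$R-\|x_j(k_1)\|_F\le\frac{\varepsilon R}8+\frac{2\hat T+1}\mu\qquad\text{for all }j,$$
and hence $W(k_1)\ge(1-\varepsilon/2)R$.

We show by downward induction on $k\in[k_0,k_1]$ that
$$W(k_1)\le\tau^{k_1-k}W(k)+\sum_{l=k}^{k_1-1}\tau^{k_1-1-l}\Delta_l.$$
This is trivial for $k=k_1$. If it holds at $k$, then
$$\tau^{k_1-k}W(k)\ge W(k_1)-V_\tau(k_1)\ge(1-\varepsilon)R.$$
In particular $W(k)\ge(1-\varepsilon)R$. For $k>k_0$, Lemma 4.4 therefore applies to the step from $k-1$ to $k$, and the induction continues. At $k=k_0$ we obtain $R\le2\tau^{k_1-k_0}M(k_0)$. This proves (17).

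Suppose $\tau=1$. Let $k_2$ maximize $M$ on $[0,k]$, and put $R=M(k_2)$. If $k_2<\hat T$, then $R\le M(0)+\hat T$ by (6). Otherwise apply (17) with $k_0=0$. Since $h\le M\le h+1$, the first bound follows.

Suppose $\tau<1$. By Theorem 4.1(i), $\limsup M(k)$ is finite. Put $R=\limsup M(k)+1/2$, and choose $k_0$ so that $M(k)\le R$ for $k\ge k_0$. There are arbitrarily large $k_2$ with $M(k_2)\ge R-1$. Letting $k_2\to\infty$ in (17) gives the second bound.

(ii) Let $p_j=2+\mathbf ib_j$ and $X_j=[0,p_j]$, so that $X_0=\{0\}$. Put $u_0=(1+\mathbf i)/\sqrt2$, and set
$$u_{k+1}=\begin{cases}(1+\mathbf i)/\sqrt2,&\delta_k\ge0,\\(1-\mathbf i)/\sqrt2,&\delta_k<0,\end{cases}\qquad\lambda_k=\frac{u_{k+1}}{u_k}\in\{1,\mathbf i,-\mathbf i\}.$$
Write $w_j=x_j-p_j$. Start from $w_j(0)=Ru_0$ with $R=4(B+1)$, and take $y_j=p_j+\lambda_kw_j$. Then
$$w_i(k+1)=\lambda_k\sum_ja_{ij}w_j(k)+\mathbf i(a_{is}-b_i).$$
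By Lemma 4.1, $|w_j-\bar w|\le B$. Moreover, $\bar w(k+1)=\lambda_k\bar w(k)+\mathbf i\delta_k$ and $\mathbf i\delta_k/u_{k+1}=(|\delta_k|+\mathbf i\delta_k)/\sqrt2$. Therefore
$$\bar w(k)=u_k\Big(R+\frac1{\sqrt2}\sum_{l<k}|\delta_l|+\frac{\mathbf i}{\sqrt2}\big(\pi_s(0)-\pi_s(k)\big)\Big).$$
Since $\langle u_k,p_j\rangle\ge1/\sqrt2$, we get
$$\langle w_j,p_j\rangle\ge R/\sqrt2-\sqrt5(B+1)>0.$$
Thus $P_{X_j}(x_j)=p_j$. The sequence is a trajectory, with $\alpha_{j,k}=0$ when $\lambda_k=1$ and $\alpha_{j,k}=1$ otherwise. Finally,
$$h(k)\ge\max_j|w_j(k)|\ge|\bar w(k)|\ge\frac1{\sqrt2}\sum_{l<k}|\delta_l|,$$
and (8) completes the proof. $\square$

## 5 Critical Angle and the Shape of the Sets

We now ask which sets allow divergence on a fixed network. In this section, A1–A3 hold, $A(k)\equiv A$ and $\alpha_{j,k}\equiv1$. The weights $\pi_j$ are then constant. Let $\omega$ be the supremum of the angles between two unit outer normals at a single point of $X_1+\dots+X_n$.

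If $\omega<\pi/2$, the uniform ultimate boundedness known for $\theta<\pi/4$ extends to the critical angle. On a large region, it also extends beyond it.

**Proposition 5.1.** *Suppose $\omega<\pi/2$. There are $c',C'>0$, depending only on the sets and $A$, such that for every $\theta\in(0,\pi/2)$,*
$$(\tan\theta-1)(1+h(0))\le c'\quad\Longrightarrow\quad\limsup_{k\to\infty}h(k)\le C'.$$

Proof. A trajectory for one angle is a trajectory for every larger angle, so assume $\tau\ge1$. Put
$$L(k)=\sum_j\pi_j\big(\tau^2|x_j(k)|^2_{X_j}-|y_j(k)|^2_{X_j}\big).$$
Each term is nonnegative by (4). Lemma 4.2 reads
$$E(k+1)\le\tau^2E(k)-L(k)-D(k)/2+2/\eta.\tag{18}$$
We claim that for some $\varepsilon\in(0,1)$,
$$\sqrt{E(k)}\ge1/\varepsilon\ \text{ and }\ (\tau-1)\sqrt{E(k)}\le\varepsilon\quad\Longrightarrow\quad E(k+2)\le E(k)-1.\tag{19}$$

Otherwise there is a sequence of two-step trajectories with $\rho=\sqrt{E(0)}\to\infty$, $(\tau-1)\rho\to0$ and $E(2)>E(0)-1$. By (18), the quantities $L(0),L(1),D(0),D(1)$ are $o(\rho)$, and both $E(1)/\rho^2$ and $E(2)/\rho^2$ tend to one.

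The graph of $A$ is connected and has all self-loops. For $l=0,1$, the $2n$ points $y_j(l)$ and $x_i(l+1)$ are therefore within $o(\rho)$ of each other. Along a subsequence, there are unit vectors $u,v$ such that for all $j$,
$$x_j(1)/\rho\to u,\qquad y_j(1)/\rho\to v,\qquad p_j:=P_{X_j}(x_j(1))\to p_j^*.$$
The definitions of projection and of $\mathscr P^{sa}$ give $u\in N_{X_j}(p_j^*)$ and $u\perp v$. For every $q\in X_j$,
$$|y_j(1)-p_j|^2\le\tau^2|x_j(1)|^2_{X_j}\le|y_j(1)-q|^2+L(1)/\mu.$$
Expanding the squares and dividing by $\rho$ gives $\langle v,q-p_j^*\rangle\le0$ in the limit. By (1), $u$ and $v$ are orthogonal normals of the Minkowski sum at $\sum_jp_j^*$. This contradicts $\omega<\pi/2$ and proves (19).

By (18), there is $Z\ge1/\varepsilon$ such that $E(k)\le\varepsilon^{-2}$ and $\tau\le2$ imply $E(k+2)\le Z^2$. Take $c'=\varepsilon/Z$. The hypothesis then gives $\tau\le2$ and $(\tau-1)\max\{Z,\sqrt{E(0)}\}\le\varepsilon$. By (19), $E(2k)$ decreases by at least one at each step until it is at most $Z^2$, and it never exceeds $Z^2$ afterwards. Inequality (18) controls the odd times, and (5) gives the result. $\square$

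For polytopes, the threshold $\pi/2$ for $\omega$ is sharp on every fixed network.

**Proposition 5.2.** *Let $m\ge3$ and $\theta=\pi/4$. Suppose the $X_j$ are polytopes with no common vertex, and $\omega>\pi/2$. Then there is a trajectory for which $h(k)/\sqrt k$ has a positive limit.*

Proof. Every normal cone of a polytope is contained in the normal cone at some vertex. Hence some vertex $\sum_jp_j$ of the Minkowski sum, with $p_j\in X_j$, has a normal cone $N$ containing two vectors at an obtuse angle. The cone $N$ has nonempty interior. By (1), each $p_j$ is a vertex of $X_j$, so the $p_j$ are not all equal.

The interior of $N$ is convex and dense in $N$, so it contains an orthonormal pair $u,v$. Since $m\ge3$, a small rotation of this pair ensures that its span $\Pi$ does not contain all the differences $p_i-p_j$. Write
$$\sum_ja_{ij}p_j-p_i=f_i+\zeta_i,\qquad f_i\in\Pi,\quad\zeta_i\perp\Pi.$$
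Then $\sum_i\pi_if_i=0$. The only vectors fixed by $A$ are constant, so $\gamma:=\sum_i\pi_i|\zeta_i|^2>0$.

Identify $\Pi$ with $\mathbb C$. Let $u_k=u$ for even $k$ and $u_k=v$ for odd $k$. Starting from $\xi_j(0)=R$, take
$$x_j(k)=p_j+u_k\xi_j(k)+\zeta_j,\qquad y_j(k)=p_j+u_{k+1}\xi_j(k)\sqrt{1+|\zeta_j|^2/|\xi_j(k)|^2}.$$
The vectors $x_j-p_j$ and $y_j-p_j$ are orthogonal and have equal length. The averaging step is equivalent to
$$\xi_i(k+1)=\sum_ja_{ij}\xi_j(k)\sqrt{1+|\zeta_j|^2/|\xi_j(k)|^2}+f_i/u_{k+1}.$$
The square-root factor changes $\xi_j$ by at most $|\zeta_j|$. By Lemma 4.1, $|\xi_j-\bar\xi|$ is therefore bounded independently of $k$ and $R$. For large $|\bar\xi(k)|$, expansion gives
$$\bar\xi(k+1)=\bar\xi(k)\Big(1+\frac\gamma{2|\bar\xi(k)|^2}+O\big(|\bar\xi(k)|^{-3}\big)\Big).$$
For large $R$, induction yields $|\bar\xi(k)|^2\ge R^2+k\gamma/2$, and then $|\bar\xi(k)|^2/k\to\gamma$. The total change in the argument of $\bar\xi$ is
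$$O\Big(\sum_{k\ge0}(R^2+k\gamma/2)^{-3/2}\Big)=O(1/R).$$
The direction of $x_j(k)-p_j$ thus stays within $O(1/R)$ of $u_k$, which lies in the interior of $N$. For large $R$ we have $P_{X_j}(x_j(k))=p_j$ at all times. The sequence is therefore a trajectory, and $h(k)/\sqrt k\to\sqrt\gamma$. $\square$

**Remark 5.1.** By (1), $\omega=0$ as soon as one set has a unique unit outer normal at each boundary point. A single node holding a ball thus keeps a whole fixed network bounded at $\pi/4$, whatever the other compact sets are.

## 6 Numerical Example

We give two trajectories in closed form for one pair of segments. In both, $n=2$, $\alpha_{j,k}\equiv1$ and $41^\circ\le\theta\le45^\circ$. The two nodes share a state $x(k)$, described by a radius $r_k$ with $r_0=3$.

First take $X_j=[0,p_j]$ in $\mathbb R^3$, with $p_{1,2}=(2,0,\pm1)$ and all weights equal to $1/2$. Let
$$u_k=\frac{(1,(-1)^k,0)}{\sqrt2},\qquad x(k)=(2,0,0)+r_ku_k,\qquad y_j(k)=p_j+\tau\sqrt{r_k^2+1}\,u_{k+1}.$$
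Then $r_{k+1}=\tau\sqrt{r_k^2+1}$. The radius stays above one, so $\langle x(k)-p_j,p_j\rangle=\sqrt2r_k-1>0$, and the exact projections are $p_1,p_2$. Consequently,
$$r_k=\sqrt{9+k}\quad(\theta=\pi/4),\qquad r_k\to\frac{\sin\theta}{\sqrt{\cos2\theta}}\quad(\theta<\pi/4).$$
If the states are confined to the plane of the segments, Theorem 4.2 shows that every trajectory with these weights is bounded.

Next, stay in that plane, with $p_{1,2}=2\pm\mathbf i$. Let both rows of $A(k)$ be $(2/3,1/3)$ for even $k$ and $(1/3,2/3)$ for odd $k$. Take $y_j(k)=p_j+\tau(-1)^k\mathbf i\,(x(k)-p_j)$. Substitution gives the solution
$$x(k)=2-\frac{1-\tau}{3(1+\tau)}+r_k\frac{1-(-1)^k\mathbf i}{\sqrt2},\qquad r_{k+1}=\tau r_k+\frac{\sqrt2(1+\tau^2)}{3(1+\tau)}.$$
Here $r_k\ge3$ for all $k$, so $\langle x(k),p_j\rangle>5$, and the exact projections are again $p_1,p_2$. Consequently,
$$r_k=3+\frac{\sqrt2}3k\quad(\theta=\pi/4),\qquad r_k\to\frac{\sqrt2}{3\cos2\theta}\quad(\theta<\pi/4).$$
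At $\theta=44.9^\circ$, the two limiting radii are about $12$ and $135$. The bound of [1] is about $1283$ for both.

## 7 Conclusions

In this paper, we determined the worst-case growth of approximate projected consensus at the critical angle for every uniformly jointly strongly connected weight sequence. The boundedness of a single node carries over to the network, for all compact convex sets, exactly when the problem is planar and the absolute probability sequence has finite total variation. We also obtained the sharp orders of the ultimate bound below the critical angle, and a geometric condition under which a fixed network stays bounded in any dimension.

Two points remain open. The constant in the planar upper bound comes from a compactness argument and is not explicit. Section 5 does not classify all families with $\omega\ge\pi/2$; in particular, it leaves the borderline value $\omega=\pi/2$ undecided.

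## References

[1] Y. Lou, G. Shi, K. H. Johansson and Y. Hong, An approximate projected consensus algorithm for computing intersection of convex sets, arXiv:1205.5927, 2012.

[2] Y. Lou, G. Shi, K. H. Johansson and Y. Hong, Approximate projected consensus for convex intersection computation: Convergence analysis and critical error angle, *IEEE Trans. Automat. Control* 59, 2014.

[3] Y. Lou, Y. Hong and S. Wang, Distributed continuous-time approximate projection protocols for shortest distance optimization problems, arXiv:1503.04904, 2015.

[4] A. Nedić, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, *IEEE Trans. Automat. Control* 55, 2010.

[5] A. Nedić and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, *IEEE Trans. Automat. Control* 54, 2009.

[6] A. Nedić and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585, 2014.

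[7] B. Touri and A. Nedić, Product of random stochastic matrices, *IEEE Trans. Automat. Control* 59, 2014.

[8] A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48, 2003.

[9] A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.* 9, 2009.

[10] A. Y. Kruger and N. H. Thao, Regularity of collections of sets and convergence of inexact alternating projections, arXiv:1501.04191, 2015.

[11] D. Drusvyatskiy and A. S. Lewis, Inexact alternating projections on nonconvex sets, arXiv:1811.01298, 2018.

[12] R. Meshulam, On products of contractions, *Discrete Math.* 154, 1996.

[13] H. H. Bauschke and T. T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544, 2026.

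[14] D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797, 2026.

[15] L. Liang, Y. Song and K. Yuan, Decentralized optimization over time-varying row-stochastic digraphs, arXiv:2512.24483.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] A. N. Kolmogorov, Zur Theorie der Markoffschen Ketten, *Math. Ann.* 112, 1936.
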